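\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\Fn}{\hat F_n}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\Nb}{N_{[\,]}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of the Chernoff limit for the nonparametric MLE\\
of the incubation time distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

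\begin{document}
\maketitle

\begin{abstract}
Groeneboom proved that the nonparametric maximum likelihood estimator (MLE) of
the incubation time distribution converges at a fixed point at rate $n^{1/3}$,
with Chernoff's distribution as its limit. The hard part is the removal of an
off-diagonal term, for which he uses a regularity theory for integral equations
whose kernels contain the MLE. We give a proof in which no integral equation is
solved. The powers of the MLE satisfy exact likelihood equations. By
Weierstrass' approximation theorem, these suffice to show that the rescaled
error tends to zero weakly in $L_2$, and this removes the off-diagonal term.
The proof works under weaker conditions than those of the original theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A person is exposed to a disease during a period $[0,E]$ and is infected at a
time $U$ which, given $E$, is uniform on this period. Symptoms appear at time
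$S=U+V$. The incubation time $V$ is independent of $(E,U)$ and has an unknown
distribution function $F_0$, concentrated on $[0,M_1]$. If $F_E$ is the
distribution function of $E$, the law of $(E,S)$ is
\[
dQ_0(e,s)=e^{-1}\{F_0(s)-F_0(s-e)\}\,ds\,dF_E(e).
\]
Let $\Q_n$ be the empirical measure of a sample $(E_1,S_1),\dots,(E_n,S_n)$
from $Q_0$. A nonparametric MLE $\Fn$ is a maximizer of
\begin{equation}
\label{loglik}
\ell(F)=\int\log\{F(s)-F(s-e)\}\,d\Q_n(e,s)
\end{equation}
among the distribution functions with $F(0)=0$. This estimator was applied to
COVID-19 data in \cite{G21}. Groeneboom \cite[Theorem 4.1]{G24} proved that,
when $E$ has a smooth density and stays away from zero,
$n^{1/3}\{\Fn(t_0)-F_0(t_0)\}$ converges in law to a multiple of a variable with
Chernoff's distribution.

The difficulty is that an observation involves $F$ at two points. The
likelihood equations near $t_0$ therefore contain a weighted integral of
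$\Fn-F_0$ over points far from $t_0$, the \emph{off-diagonal term}, and this
integral has to be $o_p(n^{-1/3})$. The proof in \cite{G24} follows the method
developed in \cite{G96} for interval censoring, case 2, and first establishes
\begin{equation}
\label{rootn}
\sup_{t\in[0,M_1]}\Bigl|\int_0^t\{\Fn(x)-F_0(x)\}\,dx\Bigr|=O_p(n^{-1/2}).
\end{equation}
For this one solves Fredholm equations with $\Fn$ in the kernel. The solutions,
their derivatives and their jumps are bounded uniformly over a class of
distribution functions, and the solutions are then approximated by step
functions. A rate in the supremum norm is also needed. For several of these
steps the reader of \cite{G24} is referred to \cite{G96} and
\cite[Chapter 10]{GJ14}. In later work the off-diagonal term is identified as
the main labor of the proof \cite[Section 5]{GJ25}, and it is remarked that no
other method seems to be available for it \cite[Section 2]{G25}.

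We start from the observation that much less than (\ref{rootn}) will do. The
$L_2$-norm of $\Fn-F_0$ is $O_p(n^{-1/3})$, so the Cauchy--Schwarz inequality
fails only by giving $O_p$ where $o_p$ is required. The gap is closed by the
qualitative statement
\begin{equation}
\label{weak}
n^{1/3}\int_0^{M_1} b(x)\{\Fn(x)-F_0(x)\}\,dx\stackrel{p}\longrightarrow0
\qquad\text{for each }b\in L_2(0,M_1).
\end{equation}
Because of the $L_2$-rate, it is enough to check (\ref{weak}) on a dense set. So
we need not find the score function that belongs to a given $b$, which is the
purpose of the integral equations. We can pick convenient scores and see which
functions $b$ they produce. We take the scores given by the powers
$\Fn^2,\Fn^3,\dots$. They are polynomials in $\Fn(s)$ and $\Fn(s-e)$, they
satisfy the likelihood equations exactly, and the resulting functions $b$ span
a dense subspace. This is Lemma \ref{lem:weak}, the new step of the proof.

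The other ideas are known. Composing a function with the MLE to get an exact
score equation is the device of Huang and Wellner \cite{HW95} for current status
data. The $L_2$-rate is obtained by van de Geer's entropy method \cite{vdG00},
as in \cite{G24}. Showing that an information operator is one-to-one by means
of its quadratic form is usual in semiparametric theory
\cite[Chapter 25]{vdV98}. The switch relation and the splitting into a diagonal
and an off-diagonal term are taken from \cite{G96,G24}; we choose the weights so
that the diagonal term cancels exactly. No result of \cite{G96} or \cite{G24} is
used. We rely only on general theorems on empirical processes and Brownian
motion, which are stated in Section \ref{sec:tools}.

Section \ref{sec:char} contains the likelihood equations and Section
\ref{sec:rate} the $L_2$-rate. The limit theorem is stated in Section
\ref{sec:limit} and proved in the Appendix.

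\section{Characterization of the MLE}
\label{sec:char}

Two conditions are in force throughout.
\begin{enumerate}
\item[(C1)] $F_0$ is continuous and strictly increasing on $[0,M_1]$, with
$F_0(0)=0$ and $F_0(M_1)=1$.
\item[(C2)] $E$ has a bounded density $f_E$, which vanishes on $(-\infty,\e)$
for some $\e\in(0,M_1)$.
\end{enumerate}

Let $\Fn$ be any measurable choice of a maximizer of (\ref{loglik}), for
instance the discrete version used in \cite{G24}. Almost surely $S_i-E_i<M_1$
for all $i$. Moving the mass of $\Fn$ on $(M_1,\infty)$ to the point $M_1$
therefore does not lower the likelihood, and it leaves $\Fn$ unchanged on
$(-\infty,M_1)$. So we may and do assume that $\Fn$ belongs to the set $\cF$ of
distribution functions with $F(0)=0$ and $F(M_1)=1$.

For a function $u$ on $\R$ we write $\Delta u(e,s)=u(s)-u(s-e)$. On the sample
space $\cX=\{(e,s):e\ge\e,\ 0<s<M_1+e\}$ we use the finite measure
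$d\nu=e^{-1}\,ds\,dF_E(e)$. Then $dQ_0=\Delta F_0\,d\nu$, where
$0<\Delta F_0\le1$ on $\cX$, and by Fubini's theorem
\begin{equation}
\label{mass}
\int\Delta F\,d\nu=1,\qquad F\in\cF.
\end{equation}
Since $\ell(\Fn)\ge\ell(F_0)>-\infty$, we have $\Delta\Fn>0$ at the
observations, and we can define
\[
H_n(x)=\int\frac{\Delta1_{[x,\infty)}}{\Delta\Fn}\,d\Q_n
=\int\frac{1_{\{s-e<x\le s\}}}{\Fn(s)-\Fn(s-e)}\,d\Q_n(e,s).
\]
We need two consequences of the usual optimality condition for a mixing
distribution (see \cite{L83}).

\begin{lemma}
\label{lem:char}
\begin{enumerate}
\item[(i)] For $a\in(0,1)$, the point $\tau=\min\{x:\Fn(x)\ge a\}$ maximizes
$H_n$ over $(0,M_1]$.
\item[(ii)] For $m=1,2,\dots$ we have
$\int\{\Delta(\Fn^m)/\Delta\Fn\}\,d\Q_n=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in(0,M_1]$, the right derivative of
$\lambda\mapsto\ell((1-\lambda)\Fn+\lambda1_{[x,\infty)})$ at zero is
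$H_n(x)-1$. Hence $H_n(x)\le1$. For $F\in\cF$, Fubini's theorem gives
\[
\int H_n\,dF=\int\frac{\Delta F}{\Delta\Fn}\,d\Q_n .
\]
Taking $F=\Fn$, we see that $H_n=1$ almost everywhere with respect to $d\Fn$.
Each interval $(\tau-\delta,\tau]$ has positive $d\Fn$-measure and $H_n$ is
left-continuous, so $H_n(\tau)=1$. This proves (i). For (ii) take $F=\Fn^m$,
which is absolutely continuous with respect to $\Fn$.
\end{proof}

\section{Consistency and global rate of the MLE}
\label{sec:rate}

We write $L_2=L_2(0,M_1)$, with norm $\|\cdot\|_2$, and extend its elements by
zero outside $(0,M_1)$. The error $D_n=\Fn-F_0$ is such a function. The symbol
$\lesssim$ denotes an inequality up to a constant factor. For $u\in L_2$,
\begin{equation}
\label{norms}
\|u\|_2^2\lesssim\int(\Delta u)^2\,d\nu
\le\int\{|u(s)|+|u(s-e)|\}^2\,d\nu\le4\e^{-1}\|u\|_2^2 .
\end{equation}
To see the first inequality, take an integer $N\ge M_1/\e$. For $e\ge\e$ and
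$x<M_1$ we have $u(x)=\sum_{j=0}^{N-1}\Delta u(e,x-je)$, so
$\|u\|_2^2\le N^2\int\Delta u(e,s)^2\,ds$. Now integrate with respect to
$e^{-1}dF_E(e)$. We also note that, by (C1),
\[
\kappa=\min_{0\le x\le M_1-\e}\{F_0(x+\e)-F_0(x)\}>0 .
\]

\begin{theorem}
\label{th:rate}
Under (C1) and (C2), $\|D_n\|_2=O_p(n^{-1/3})$ and $\|D_n\|_\infty=o_p(1)$.
\end{theorem}

\begin{proof}
For $F\in\cF$ put $\bar F=(F+F_0)/2$, and consider the monotone functions
$G_1=\bar F^{1/2}$ and $G_2=(1-\bar F)^{1/2}$. The function
$(\Delta\bar F)^{1/2}$ equals $G_1(s)$ if $s\le e$, and $G_2(s-e)$ if
$s\ge M_1$. On the rest of $\cX$ it equals $\{G_1(s)^2-G_1(s-e)^2\}^{1/2}$,
where the expression in braces is at least $\kappa/2$. So it is a Lipschitz
function of the values of $G_1$ and $G_2$ at $s$ and $s-e$. By Lemma
\ref{lem:entropy} with $A=\cX$, the class $\{(\Delta\bar F)^{1/2}:F\in\cF\}$ has
bracketing entropy $\lesssim1/\rho$ at level $\rho$ in $L_2(\nu)$. The general
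rate theorem (T2) of Section \ref{sec:tools} and (\ref{norms}) now give
\[
\|D_n\|_2^2\lesssim\int(\Delta D_n)^2\,d\nu
\le4\int\bigl\{(\Delta\Fn)^{1/2}-(\Delta F_0)^{1/2}\bigr\}^2\,d\nu
=O_p(n^{-2/3}).
\]

Given $\eta>0$, choose $\delta>0$ such that $F_0$ increases by at most $\eta$ on
any interval of length $\delta$. If $|D_n(x)|\ge2\eta$, the monotonicity of
$\Fn$ gives $|D_n|\ge\eta$ on $[x,x+\delta]$ or on $[x-\delta,x]$. Then
$\|D_n\|_2^2\ge\eta^2\delta$, an event whose probability tends to zero.
\end{proof}

\section{Asymptotic distribution of the MLE}
\label{sec:limit}

Let $W$ be standard two-sided Brownian motion with $W(0)=0$. The law of
$Z=\argmin_t\{W(t)+t^2\}$ is Chernoff's distribution.

\begin{theorem}
\label{th:main}
Assume (C1) and (C2), and let $F_0$ have a derivative $f_0(t_0)>0$ at the point
$t_0\in(0,M_1)$. Then
\begin{equation}
\label{main}
n^{1/3}\{\Fn(t_0)-F_0(t_0)\}\big/\{4f_0(t_0)/c_E\}^{1/3}
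\stackrel{d}\longrightarrow Z,
\end{equation}
where
\[
c_E=\int e^{-1}\left[\frac1{F_0(t_0)-F_0(t_0-e)}
+\frac1{F_0(t_0+e)-F_0(t_0)}\right]dF_E(e).
\]
\end{theorem}

\begin{remark}
This contains Theorem 4.1 of \cite{G24}. There $F_0$ has a positive continuous
density on $(0,M_1)$, and $f_E$ is positive and continuous on its support
$[\e,M_2]$, with a bounded derivative, where $M_2>M_1/2$ and
$\e<(M_1\wedge M_2)/2$. The wording of these conditions in the arXiv version
also admits $\e=0$. But then $f_E(0)>0$ makes $c_E$ infinite, so that the left
side of (\ref{main}) is undefined, and condition (F1) in the proof given there
requires $\e>0$.
\end{remark}

The proof is in Section \ref{sec:proof}. By Lemma \ref{lem:char}(i), a quantile
of $\Fn$ near $t_0$ minimizes a certain process. The exact identity
(\ref{identity}) writes this process as the sum of a local empirical process, a
drift which is nearly a parabola, and the off-diagonal term. The last of these
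is negligible by (\ref{weak}), which is proved in Section \ref{sec:weak}.

\section{Conclusion}
\label{sec:conclusion}

For the pointwise limit of the MLE, the theory of smooth functionals can be
replaced by the likelihood equations for the powers of $\Fn$ and a density
argument. The argument gives no rate in (\ref{weak}). So it does not yield
(\ref{rootn}), or the asymptotic normality of the estimated mean and of the
smoothed MLE, which are separate results of \cite{G24}.

It is essential that $E$ has a density, since this makes the off-diagonal term
an integral against a function. For constant $E$ the term consists of values of
$\Fn-F_0$ at single points, about which (\ref{weak}) says nothing. A different
limit is conjectured for that case in \cite{GJ25}.

\section{Appendix}
\label{sec:appendix}

\subsection{General results on empirical processes}
\label{sec:tools}

Let $\G_ng=\sqrt n\int g\,d(\Q_n-Q_0)$, and let $\Nb(\rho,\cG,\mu)$ be the least
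number of brackets of $L_2(\mu)$-size at most $\rho$ that cover a class $\cG$ of
measurable functions. Expectations and probabilities are outer ones where
necessary. We use the following standard results.

\begin{enumerate}
\item[(T1)] The class $\cM$ of monotone functions $\R\to[0,1]$ satisfies
$\log\Nb(\rho,\cM,P)\le K/\rho$ for every probability measure $P$, with a
universal constant $K$ \cite[Theorem 2.7.5]{vdVW96}.

\item[(T2)] Let $\hat p_n$ maximize the likelihood over a class $\mathcal P$ of
$\nu$-densities that contains the true density $p_0$. If
$\log\Nb(\rho,\{\sqrt{(p+p_0)/2}:p\in\mathcal P\},\nu)\lesssim1/\rho$, then
$\int(\sqrt{\hat p_n}-\sqrt{p_0})^2\,d\nu=O_p(n^{-2/3})$
\cite[Theorem 7.4]{vdG00}.

\item[(T3)] If $\cG$ has an envelope with $L_2(Q_0)$-norm at most $r$, then
$\E\sup_{g\in\cG}|\G_ng|$ is at most a universal constant times
$\int_0^r\{1+\log\Nb(\rho,\cG,Q_0)\}^{1/2}d\rho$ \cite[Theorem 2.14.2]{vdVW96}.

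\item[(T4)] Let the classes $\cG_n=\{g_{n,t}:|t|\le T\}$ have envelopes that are
$O(1)$ in $L_2(Q_0)$ and $o(\sqrt n)$ in the supremum norm. Suppose that
$\log\Nb(\rho,\cG_n,Q_0)\lesssim1/\rho$ and
$\int(g_{n,t}-g_{n,t'})^2\,dQ_0\lesssim|t-t'|$, uniformly in $n$, and that the
covariances of $t\mapsto\G_ng_{n,t}$ converge. Then this process converges in
law in $\ell^\infty[-T,T]$ to the tight centered Gaussian process with the
limiting covariances \cite[Theorem 19.28]{vdV98}.

\item[(T5)] Let $Y_n$ converge in law to $Y$ in $\ell^\infty[-T,T]$ for every
$T$, where $Y$ has continuous paths with a unique minimizer. If $\hat t_n$
minimizes $Y_n$ and $\hat t_n=O_p(1)$, then $\hat t_n$ converges in law to
$\argmin Y$ \cite[Theorem 3.2.2]{vdVW96}.
\end{enumerate}

We also use that $W(t)+t^2$ almost surely has a unique minimizer
\cite[Lemma 2.6]{KP90}, whose law is symmetric and continuous \cite{C64}. One
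consequence of (T1) and (T3) covers all the classes of functions in this paper.

\begin{lemma}
\label{lem:entropy}
Let $A\subset\cX$ with $\nu(A)>0$. Let $\cG=\{g_G\}$ be indexed by a set of
pairs $G=(G_1,G_2)\in\cM^2$, and suppose that
\begin{equation}
\label{lipschitz}
|g_G-g_{G'}|(e,s)\le C\,1_A(e,s)\sum_{j=1}^2
\bigl\{|G_j-G_j'|(s)+|G_j-G_j'|(s-e)\bigr\}.
\end{equation}
Then $\log\Nb(\rho,\cG,Q_0)\le\log\Nb(\rho,\cG,\nu)\lesssim\nu(A)^{1/2}/\rho$.
If also $|g_G|\le C\eta1_A$ for all $G$, where $0<\eta\le1$, then
\[
\E\sup_{g\in\cG}|\G_ng|\lesssim\{\eta\,\nu(A)\}^{1/2}.
\]
The implied constants depend only on $C$.
\end{lemma}

\begin{proof}
Let $P$ be the average of the laws of $s$ and of $s-e$ under
$\nu(\cdot\cap A)/\nu(A)$. By (T1), $\cM^2$ is covered by at most $\exp(2K/r)$
pairs of brackets of $L_2(P)$-size $r$. Suppose that a pair has widths
$b_1,b_2$ and contains an index $G$. For every index $G'$ in this pair, $g_{G'}$
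lies between the functions
\[
g_G\pm C\,1_A\sum_{j=1}^2\{b_j(s)+b_j(s-e)\},
\]
which form a bracket of $L_2(\nu)$-size at most $8Cr\,\nu(A)^{1/2}$. Since
$Q_0\le\nu$, this proves the entropy bounds. The last assertion follows from
(T3), because
\[
\int_0^{C\eta\,\nu(A)^{1/2}}\bigl\{1+\nu(A)^{1/2}/\rho\bigr\}^{1/2}\,d\rho
\lesssim\{\eta\,\nu(A)\}^{1/2}.\qedhere
\]
\end{proof}

\subsection{Linear functionals of the error}
\label{sec:weak}

Let $k(x)=f_E(|x|)/|x|$. Here and below $0/0=0$. The function $k$ is even,
bounded and integrable, and vanishes on $(-\e,\e)$. For $F\in\cF$,
$x\in(0,M_1)$ and $y\in\R$ we put
\[
w_F(x,y)=\frac{k(x-y)}{|F(x)-F(y)|},\qquad c_F(x)=\int_\R w_F(x,y)\,dy,
\]
and, for a function $v$ on $\R$,
\[
L_Fv(x)=\int_\R w_F(x,y)\{v(x)-v(y)\}\,dy
=c_F(x)v(x)-\int_\R w_F(x,y)v(y)\,dy .
\]
These quantities are used only at points $x$ where
$\inf_{y:|x-y|\ge\e}|F(x)-F(y)|>0$. We drop the subscript when $F=F_0$. Note
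that $c(t_0)=c_E$. For $u\in L_2$ we have the summation by parts formula
\begin{equation}
\label{parts}
\int\frac{\Delta u\,\Delta v}{\Delta F}\,d\nu=\int_0^{M_1}u(x)\,L_Fv(x)\,dx,
\end{equation}
provided that $\iint|u(x)|\,w_F(x,y)\,|v(x)-v(y)|\,dy\,dx<\infty$. Indeed, split
$\Delta u$ into its two terms, and substitute $(x,y)=(s,s-e)$ in the term with
$u(s)$ and $(x,y)=(s-e,s)$ in the term with $u(s-e)$.

Let $x\in(0,M_1)$ and $|x-y|\ge\e$. Then $|F_0(x)-F_0(y)|$ is at least $\kappa$
if $y\in[0,M_1]$, and equals $F_0(x)$ or $1-F_0(x)$ otherwise. In all cases
\begin{equation}
\label{separation}
|F_0(x)-F_0(y)|\ge\kappa F_0(x)\{1-F_0(x)\}.
\end{equation}
It follows that
\begin{equation}
\label{bounded}
w\text{ is bounded on }(0,M_1)^2,\qquad
F_0(1-F_0)\,c\text{ is bounded on }(0,M_1).
\end{equation}

\begin{lemma}
\label{lem:weak}
Under (C1) and (C2), $\int bD_n\,dx=o_p(n^{-1/3})$ for every $b\in L_2$.
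\end{lemma}

\begin{proof}
The functions $b$ with this property form a linear subspace $\cV$ of $L_2$. It
is closed, because $\|D_n\|_2=O_p(n^{-1/3})$.

\smallskip
\emph{Step 1: $L(F_0^m)\in\cV$ for $m=1,2,\dots$.} This function is bounded,
since
\begin{equation}
\label{power}
w(x,y)\,|F_0(x)^m-F_0(y)^m|\le m\,k(x-y).
\end{equation}
For $F\in\cF$ let
\[
\theta_F(e,s)=\sum_{j=0}^{m-1}F(s)^jF(s-e)^{m-1-j},
\qquad\text{so that}\quad\theta_F\,\Delta F=\Delta(F^m).
\]
By (\ref{mass}) we have $\int\theta_{\Fn}\Delta\Fn\,d\nu=1$, and by Lemma
\ref{lem:char}(ii) we have $\int\theta_{\Fn}\,d\Q_n=1$. Subtracting
$\int\theta_{\Fn}\,dQ_0$ from both gives
\begin{equation}
\label{score}
\int\theta_{\Fn}\,\Delta D_n\,d\nu=\int\theta_{\Fn}\,d(\Q_n-Q_0).
\end{equation}
Now $0\le\theta_F\le m$ and
$|\theta_F-\theta_{F'}|\le m^2\{|F-F'|(s)+|F-F'|(s-e)\}$ for $F,F'\in\cF$. So
the right side of (\ref{score}) is $O_p(n^{-1/2})$, by Lemma \ref{lem:entropy}
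with $G=(F,0)$, $A=\cX$ and $\eta=1$. By (\ref{norms}), replacing
$\theta_{\Fn}$ by $\theta_{F_0}$ on the left side causes an error
$\lesssim\|D_n\|_2^2=O_p(n^{-2/3})$. Using (\ref{parts}), we get
\[
\int D_n\,L(F_0^m)\,dx=\int\theta_{F_0}\,\Delta D_n\,d\nu=O_p(n^{-1/2}).
\]

\smallskip
\emph{Step 2: if $u\in L_2$ is orthogonal to $\cV$, then $u=0$.} For $m\ge1$
the function $\phi_m=F_0^m-F_0^{m+1}$ vanishes outside $(0,M_1)$, and
$L\phi_m\in\cV$ by Step 1. We apply (\ref{parts}) twice, which is allowed by
(\ref{power}) and (\ref{bounded}), respectively:
\[
0=\int u\,L\phi_m\,dx=\int\frac{\Delta u\,\Delta\phi_m}{\Delta F_0}\,d\nu
=\int\phi_m\,Lu\,dx=\int F_0^{m-1}\,\phi_1Lu\,dx .
\]
By (\ref{bounded}) the function $\phi_1Lu$ is in $L_2$, and we have shown that
it is orthogonal to all polynomials in $F_0$. These are dense in $L_2$ by
Weierstrass' theorem, since $F_0$ is a homeomorphism of $[0,M_1]$ onto $[0,1]$.
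Hence $Lu=0$ almost everywhere on $(0,M_1)$.

This means that $cu=\int w(\cdot,y)u(y)\,dy$, which is bounded by
(\ref{bounded}). So $\int cu^2\,dx<\infty$, and (\ref{parts}) may be applied
with $v=u$:
\[
0=\int u\,Lu\,dx=\int\frac{(\Delta u)^2}{\Delta F_0}\,d\nu
\ge\int(\Delta u)^2\,d\nu .
\]
By (\ref{norms}), $u=0$. Since $\cV$ is closed, $\cV=L_2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\label{sec:proof}

Fix $z\in\R$. For large $n$ put
\[
a_n=F_0(t_0)+n^{-1/3}z,\qquad\tau_n=\min\{x:\Fn(x)\ge a_n\},\qquad
\hat t_n=n^{1/3}(\tau_n-t_0).
\]
Then we have the switch relation
\begin{equation}
\label{switch}
n^{1/3}D_n(t_0)\ge z\iff\hat t_n\le0 .
\end{equation}
By Theorem \ref{th:rate} and (C1), both $\|D_n\|_\infty$ and $\tau_n-t_0$ tend to
zero in probability. So there are numbers $\eta_n\to0$, with
$T_n=n^{1/3}\eta_n\to\infty$, such that the event $\Omega_n$ on which
\[
\Fn\in\cN_n=\{F\in\cF:\|F-F_0\|_\infty\le\eta_n\}
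\qquad\text{and}\qquad
\tau_n\in J_n=[t_0-\eta_n,t_0+\eta_n]
\]
has probability tending to one. Let
$\gamma=\frac12\kappa F_0(t_0)\{1-F_0(t_0)\}$. We take $n$ so large that
$J_n\subset(0,M_1)$, $2\eta_n<\e\wedge1$ and, using (\ref{separation}),
\begin{equation}
\label{gamma}
|F(x)-F(y)|\ge\gamma\qquad\text{for }F\in\cN_n,\ x\in J_n,\ |x-y|\ge\e .
\end{equation}
For such $F$ and $x$ we have $w_F(x,y)=k(x-y)/(\gamma\vee|F(x)-F(y)|)$ for all
$y$, and therefore
\[
|w_F(x,y)-w(t_0,y)|\le\frac{|k(x-y)-k(t_0-y)|}{\gamma}
+\frac{2\eta_n+|F_0(x)-F_0(t_0)|}{\gamma^2}\,k(t_0-y).
\]
Since translation is continuous in $L_1(\R)$ and $L_2(\R)$, this gives
\begin{equation}
\label{kernel}
\sup_{F\in\cN_n,\,x\in J_n}\|w_F(x,\cdot)-w(t_0,\cdot)\|_{L_p(\R)}
\longrightarrow0,\qquad p=1,2 .
\end{equation}

For $|t|\le T_n$ let $x_t=t_0+n^{-1/3}t$ and
$\chi_t=1_{[t_0,\infty)}-1_{[x_t,\infty)}$. Then
$\int\chi_tv\,dx$ is the oriented integral $\int_{t_0}^{x_t}v\,dx$, and
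$\int\Delta\chi_t\,d\nu=0$ by (\ref{mass}). For $F\in\cN_n$ define
\[
g_{t,F}=\frac{\Delta\chi_t}{\Delta F},\qquad
X_n(t,F)=n^{1/6}\,\G_ng_{t,F}=n^{2/3}\int g_{t,F}\,d(\Q_n-Q_0).
\]

\begin{lemma}
\label{lem:noise}
For every $T$, the process $X_n(\cdot,F_0)$ converges in law to $\sqrt{c_E}\,W$
in $\ell^\infty[-T,T]$. Moreover,
\begin{equation}
\label{growth}
\sup_{|t|\le T_n}\frac{|X_n(t,F_0)|}{1+|t|}=O_p(1),\qquad
\sup_{|t|\le T_n,\,F\in\cN_n}\frac{|X_n(t,F)-X_n(t,F_0)|}{1+|t|}=o_p(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $T\ge1$ and restrict $t$ to $|t|\le T\wedge T_n$. Let $A$ be the set of
$(e,s)\in\cX$ for which $s$ or $s-e$ is within $n^{-1/3}(T\wedge T_n)$ of $t_0$.
Then $\nu(A)\le4\e^{-1}Tn^{-1/3}$. The functions $g_{t,F}$ vanish outside $A$,
and $\Delta F\ge\gamma$ on $A$ by (\ref{gamma}). So the classes $\{g_{t,F_0}\}$
and $\{g_{t,F}-g_{t,F_0}\}$ satisfy (\ref{lipschitz}) with
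$G=(1_{[x_t,\infty)},F)$. They have envelopes $C1_A$ and $C\eta_n1_A$,
respectively, and $C$ depends only on $\gamma$. Lemma \ref{lem:entropy} gives,
uniformly in $n$ and $T$,
\[
\E\sup_{t}|X_n(t,F_0)|\lesssim T^{1/2},\qquad
\E\sup_{t,F}|X_n(t,F)-X_n(t,F_0)|\lesssim(\eta_nT)^{1/2}.
\]
Any function $h$ satisfies
$\sup_t|h(t)|/(1+|t|)\le\sum_{j\ge0}2^{1-j}\sup_{|t|\le2^j}|h(t)|$. So
(\ref{growth}) follows by taking $T=2^j$ and summing.

For the first assertion we apply (T4) to $g_{n,t}=n^{1/6}g_{t,F_0}$, with $T$
fixed. The envelopes $Cn^{1/6}1_A$ are as required, and the entropy condition
holds by Lemma \ref{lem:entropy}. The means are
$n^{1/6}\int\Delta\chi_t\,d\nu=0$. Since $w$ vanishes on $J_n\times J_n$,
formula (\ref{parts}) gives
\[
\int g_{n,t}\,g_{n,t'}\,dQ_0=n^{1/3}\int\chi_t\,L\chi_{t'}\,dx
=n^{1/3}\int\chi_t\,\chi_{t'}\,c\,dx .
\]
By (\ref{kernel}) with $p=1$, $\sup_{J_n}|c-c_E|\to0$. So the covariances tend
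to those of $\sqrt{c_E}\,W$, and
$\int(g_{n,t}-g_{n,t'})^2\,dQ_0=n^{1/3}\int(\chi_t-\chi_{t'})^2c\,dx
\lesssim|t-t'|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We work on $\Omega_n$. For $|t|\le T_n$ let
\[
Y_n(t)=n^{2/3}\Bigl[H_n(t_0)-H_n(x_t)
+\int_{t_0}^{x_t}c_{\Fn}(x)\{\Fn(x)-a_n\}\,dx\Bigr],
\]
and let $Y_n(t)=Y_n(0)=0$ for $|t|>T_n$. The point $\hat t_n$ minimizes $Y_n$.
Indeed, $\tau_n$ maximizes $H_n$ by Lemma \ref{lem:char}(i), and the integrand
is nonpositive to the left of $\tau_n$ and nonnegative to the right of it.

We have $H_n(t_0)-H_n(x_t)=\int g_{t,\Fn}\,d\Q_n$. Since
$dQ_0=(\Delta\Fn-\Delta D_n)\,d\nu$ and $\int\Delta\chi_t\,d\nu=0$, formula
(\ref{parts}), which applies by (\ref{gamma}), gives
\[
\int g_{t,\Fn}\,dQ_0=-\int\frac{\Delta\chi_t\,\Delta D_n}{\Delta\Fn}\,d\nu
=\int_{t_0}^{x_t}\bigl\{B_n(x)-c_{\Fn}(x)D_n(x)\bigr\}\,dx,
\]
where $B_n(x)=\int w_{\Fn}(x,y)D_n(y)\,dy$ is the off-diagonal term. When this is
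inserted in $Y_n$, the diagonal term $c_{\Fn}D_n$ cancels, and we obtain
\begin{equation}
\label{identity}
Y_n(t)=X_n(t,\Fn)+n^{2/3}\int_{t_0}^{x_t}c_{\Fn}(x)\{F_0(x)-a_n\}\,dx
+n^{2/3}\int_{t_0}^{x_t}B_n(x)\,dx .
\end{equation}

The following estimates hold uniformly in $x\in J_n$. By (\ref{kernel}) with
$p=1$ and the differentiability of $F_0$ at $t_0$,
\[
c_{\Fn}(x)=c_E+o(1),\qquad
F_0(x)-a_n=\{f_0(t_0)+o(1)\}(x-t_0)-n^{-1/3}z .
\]
By Lemma \ref{lem:weak} with $b=w(t_0,\cdot)1_{(0,M_1)}$, together with
(\ref{kernel}) for $p=2$ and Theorem \ref{th:rate},
\[
|B_n(x)|\le\Bigl|\int w(t_0,y)D_n(y)\,dy\Bigr|
+\|w_{\Fn}(x,\cdot)-w(t_0,\cdot)\|_{L_2(\R)}\,\|D_n\|_2=o_p(n^{-1/3}).
\]
With the second part of (\ref{growth}), identity (\ref{identity}) becomes
\begin{equation}
\label{expansion}
Y_n(t)=X_n(t,F_0)+\tfrac12c_Ef_0(t_0)t^2-c_Ezt+(1+t^2)\,o_p(1),
\end{equation}
where the $o_p(1)$ term is uniform in $|t|\le T_n$.

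Since $Y_n(\hat t_n)\le0$, it follows from (\ref{expansion}) and the first part
of (\ref{growth}) that
\[
\bigl\{\tfrac12c_Ef_0(t_0)+o_p(1)\bigr\}\,\hat t_n^{\,2}
\le(1+|\hat t_n|)\,O_p(1).
\]
Hence $\hat t_n=O_p(1)$. As $\P(\Omega_n)\to1$, we conclude from
(\ref{expansion}), Lemma \ref{lem:noise} and (T5) that
\[
\hat t_n\stackrel{d}\longrightarrow
\argmin_t\bigl\{\sqrt{c_E}\,W(t)+\tfrac12c_Ef_0(t_0)t^2-c_Ezt\bigr\}.
\]
Put $\sigma=\{4f_0(t_0)/c_E\}^{1/3}$ and substitute $t=(z+\sigma r)/f_0(t_0)$.
Up to a term that does not depend on $r$, the process in braces then has the law
of a positive multiple of $W(r)+r^2$. So the limit has the law of
$(z+\sigma Z)/f_0(t_0)$. By (\ref{switch}), and since the law of $Z$ is
continuous and symmetric,
\[
\P\{n^{1/3}D_n(t_0)\ge z\}=\P\{\hat t_n\le0\}
\longrightarrow\P\{\sigma Z\le-z\}=\P\{\sigma Z\ge z\}.
\]
This holds for every $z\in\R$, which proves (\ref{main}).
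\end{proof}

\end{document}
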